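# Q-learning and Soft State Aggregation without Ergodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for Q-learning on aggregated, and hence non-Markovian, data assume that the empirical transition frequencies settle down. We remove this assumption and compare the learner with the Markov decision process (MDP) formed from the transitions it is about to see. We present 1) a theorem valid for *every* sequence with bounded payoffs: the mean squared Bellman error, summed over dyadic learning rates, is at most a constant that depends neither on the sequence nor on its length; 2) convergence of the average squared error at the optimal rate $1/\log T$ under randomized learning rates, and convergence in logarithmic mean under the rates $t^{-\beta}$ for all $\beta\in(0,1)$ outside a set of Hausdorff dimension zero; 3) examples showing that the averaging and the exceptional set are unavoidable; and 4) guarantees for soft state aggregation under arbitrarily changing policies and clusterings.

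## 1 INTRODUCTION

State aggregation makes reinforcement learning (RL) feasible in large problems, but the learner no longer sees a Markov process. Singh, Jaakkola & Jordan (1995, Theorem 1) therefore studied Q-learning (Watkins & Dayan, 1992) on a general sequence of transitions. Their theorem says that if the frequencies in long windows are close to fixed limits, then Q-learning solves the MDP defined by those limits.

Later work has weakened this hypothesis without removing it. Kara & Yüksel (2023, Theorem 2.1) need only the convergence of running frequencies, when the learning rate is the reciprocal of the visit count. Chandak *et al.* (2022) and Kara (2026) work under ergodicity or mixing conditions. Tracking results, such as Walton (2020), allow the model to move but need it to move slowly. None of these results covers a sequence whose frequencies keep changing on every time scale, as they may when the policy, the clustering or the environment is being modified.

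In this paper we show that the local form of the conclusion needs no hypothesis on the sequence. A learner with rate $\alpha$ has a natural window of about $1/\alpha$ steps. On any sequence, for most rates and at most times, its table nearly solves the Bellman equation of the MDP built from the next such window. A sequence can be designed to defeat a given learning rate, but it can defeat only boundedly many dyadic rates at once. We assume no stationarity, limiting frequencies, bound on drift, or minimum visit frequency.

**Problem Definition and Notation:** Let $Y$ and $A$ be finite sets, $\gamma\in[0,1)$ and $H=1/(1-\gamma)$. The data are quadruples $\Psi=\{\langle x_t,a_t,y_t,r_t\rangle\}_{t\ge1}$ in $Y\times A\times Y\times[0,1]$; we do not require $x_{t+1}=y_t$. We write $i=(x,a)$ for a pair, $\chi_t(i)$ for the indicator of $(x_t,a_t)=i$, and $\chi_t(i,y)$ for the indicator that in addition $y_t=y$. Q-learning with rates $\alpha_t(i)\in(0,1]$ is

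$$Q_{t+1}(i)=Q_t(i)+\alpha_t(i)\,h_t(Q_t)(i),\qquad h_t(q)(i)=\chi_t(i)\Big[r_t+\gamma\max_{a'}q(y_t,a')-q(i)\Big].$$

The entries of $Q_1$, and hence of every $Q_t$, lie in $[0,H]$. Other bounded payoffs and initial tables reduce to this case by an affine change of scale.

Throughout, $\|\cdot\|$ is the maximum norm. Each $h_t$ is 2-Lipschitz, and $\|h_t(q)\|\le H$ when $q$ has entries in $[0,H]$. Time intervals consist of integers, and $c$ denotes a positive absolute constant that may change from line to line.

### 1.1 THE MDP OF A WINDOW

Let $D_{t,M}(x,a)$ be the fraction of times in $[t,t+M)$ at which $(x,a)$ occurs. Among those times, let $P^a_{t,M}(x,y)$ be the fraction with successor $y$, and let $R^a_{t,M}(x)$ be the mean payoff. The frequency-weighted *Bellman error* of $Q_t$ in this MDP is

$$
\begin{aligned}
b(t,M)&=\max_{x,a}D_{t,M}(x,a)\Big|R^a_{t,M}(x)+\gamma\sum_yP^a_{t,M}(x,y)\max_{a'}Q_t(y,a')-Q_t(x,a)\Big|\\
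&=\Big\|\frac1M\sum_{\tau=t}^{t+M-1}h_\tau(Q_t)\Big\|\le H .
\end{aligned}\tag{1}
$$

A pair that does not occur contributes zero. Note that $Q_t$ has seen none of the data in the window. If every pair has frequency at least $\mu>0$, the window's MDP has a unique solution $Q^*_{t,M}$, and the contraction property gives

$$\|Q_t-Q^*_{t,M}\|\le H\,b(t,M)/\mu. \tag{2}$$

## 2 A CONVERGENCE THEOREM FOR ARBITRARY SEQUENCES

For $K\ge1$, call the learning rates *$K$-regular at $(t,M)$* if, for each $i$, they are non-increasing in time and

$$\frac1K\le M\alpha_t(i)\le K,\qquad \Big|\frac{\alpha_\tau(i)}{\alpha_t(i)}-1\Big|\le K\frac{|\tau-t|}{t}\quad\text{whenever }|\tau-t|\le t/2 .$$

The following rates are regular at every $t$.

- The constant rate $1/M$ is 1-regular.
- For $\beta\in(0,1)$, the rate $t^{-\beta}$ is 2-regular with $M=\lceil t^\beta\rceil$.
- Let $N_t(i)$ be one plus the number of visits to $i$ before time $t$. If always $N_t(i)\ge\mu t$, the rate $N_t(i)^{-\beta}$ is $(2/\mu)$-regular with $M=\lceil t^\beta\rceil$.

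**Theorem 1:** There is a constant $C=c\,|Y|^3|A|H^7$ with the following property. For every sequence $\Psi$ there are numbers $w_j(t)\ge0$, determined by $\Psi$ and $\gamma$, such that

$$\sum_{j\ge0}\ \frac1T\sum_{t=1}^T w_j(t)\le C\qquad\text{for all }T, \tag{3}$$

and such that, for every initial table and all rates that are $K$-regular at $(t,M)$,

$$b(t,M)^2\le K^8\Big(w_j(t)+\frac{CM}{t}\Big),\qquad j=\lceil\log_2M\rceil. \tag{4}$$

If $\Psi$ is a stationary process, then $\mathbb E\,w_j(t)$ is non-decreasing in $t$.

**Proof:** The full proof is in Appendix A. Lemma 1 shows that the *relative* fluctuations of a sequence are square summable over time scales. Lemma 2 turns small relative fluctuations into a small perturbation of Q-learning, however rarely a pair is visited. Lemma 3 shows that the oscillation of the iterates shrinks from one scale to the next, by a factor that does not depend on the visit frequencies. Iterating over scales gives Equation 4. $\square$

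The principle that any bounded sequence is regular at most scales is due to others. It underlies the selective prediction of averages by Drucker (2013) and Qiao & Valiant (2019), the local repetition lemma of Feige, Koren & Tennenholtz (2017), and the square-sum estimates of Jones (1990). Those results concern statistics of a finite window. Q-learning is a nonlinear recursion in which a rarely visited pair retains information from arbitrarily far back and passes it to other pairs. The three lemmas are designed to control this effect.

We say that $u_t\to0$ *in logarithmic mean* if $(\ln T)^{-1}\sum_{t\le T}u_t^2/t\to0$. In that case, for each $\epsilon>0$, the times with $|u_t|>\epsilon$ have logarithmic density zero. We write $b_t(\beta)$ for $b(t,\lceil t^\beta\rceil)$ under the rates $t^{-\beta}$.

**Theorem 2:** Let $\Psi$ be any sequence.

(a) Let $b^{(j)}_t$ be $b(t,2^j)$ under the constant rate $2^{-j}$. Then for all $T$,
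$$\sum_{0\le j\le\log_2T}\ \frac1T\sum_{t\le T}\big(b^{(j)}_t\big)^2\le cC .$$

(b) There is a randomized schedule, chosen without reference to $\Psi$, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, under which, with probability one,
$$\frac1T\sum_{t\le T}b(t,1/\alpha_t)^2\le\frac{cC}{\ln T}\qquad\text{for all large }T.$$

(c) For all $T\ge2$,
$$\int_0^1\frac1T\sum_{t\le T}b_t(\beta)^2\,d\beta\le\frac{cC}{\ln T}.$$

(d) Let $\xi\in(0,1)$. For all $\beta\in(0,1)$ outside a set of Hausdorff dimension at most $\xi$,
$$\frac1{\ln T}\sum_{t\le T}\frac{b_t(\beta)^2}{t}=O\big((\ln T)^{-\xi}\big).$$
In particular, $b_t(\beta)\to0$ in logarithmic mean for all $\beta$ outside a set of Hausdorff dimension zero.

(e) If $\Psi$ is a stationary process, ergodic or not, then for every $\beta\in(0,1)$,
$$\mathbb E\sum_{t=1}^\infty\frac{b_t(\beta)^2}{t}\le\frac{cC}{\beta(1-\beta)} .$$

**Proof:** (a) Use $b^2\le H^2\le C$ for $t\le2^j$, and Equation 4 with $K=1$ for $t>2^j$. By Equation 3, the total is at most
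$$C+C\sum_{2^j\le T}\frac{2^j}{T}\Big(1+\ln\frac{T}{2^j}\Big)\le cC.$$

(b) Divide time into consecutive epochs of lengths $n^3$, for $n=4,5,\dots$. In epoch $n$ use the rate $2^{-j}$, with $j$ drawn independently and uniformly from the integers in $[\frac52\log_2n,\,3\log_2n]$. This rate lies in $[n^{-3},n^{-5/2}]$, which gives both conditions on the sums.

Let $V_n\in[0,H^2]$ be the mean squared error in epoch $n$. Apply (a) to the sequence that starts at this epoch, with the current table as initial table. It shows that the expectation $\bar V_n$ of $V_n$ given the earlier draws is at most $cC/\ln n$. By Azuma's inequality and the Borel–Cantelli lemma, with probability one,
$$\sum_{n\le N}n^3(V_n-\bar V_n)=O\big(N^{7/2}\sqrt{\ln N}\big).$$
Hence $\sum_{n\le N}n^3V_n\le cCN^4/\ln N$ for large $N$. A time $T$ in epoch $N$ is of order $N^4$, which proves (b).

In the remaining parts, Equation 4 reads
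$$b_t(\beta)^2\le c\big(w_{j(t)}(t)+Ct^{\beta-1}\big),\qquad j(t)=\lceil\beta\log_2t\rceil. \tag{5}$$

(c) For $t\ge2$, the exponents with a given value of $j(t)$ form an interval of length at most $1/\log_2t$. Also $\int_0^1t^{\beta-1}d\beta\le1/\ln t$. Therefore
$$\int_0^1b_t(\beta)^2d\beta\le \frac{c}{\ln t}\Big(C+\sum_jw_j(t)\Big).$$
Sum this over $\sqrt T<t\le T$ using Equation 3, and bound each earlier term by $H^2$.

(d) Put $v_{k,j}=2^{-k}\sum_{2^k\le t<2^{k+1}}w_j(t)$, so that $\sum_jv_{k,j}\le2C$. Let $\pi_n$ be the measure that places mass $2^{-n}v_{k,j}$ at the point $j/k$, for all $j$ and all $2^n\le k<2^{n+1}$. Its total mass is at most $2C$. If $2^k\le t<2^{k+1}$, then $\beta\le j(t)/k<\beta+2/k$. Hence
$$\sum_{t:\ 2^n\le\log_2t<2^{n+1}}\frac{w_{j(t)}(t)}{t}\le2^n\,\pi_n\big([\beta,\beta+2^{1-n})\big). \tag{6}$$

Partition the line into half-open cells of length $2^{1-n}$. At most $2C2^{\xi n}$ cells have mass above $2^{-\xi n}$. Let $\mathcal E_n$ be the union of these cells and their left neighbors. For every $\xi'>\xi$ we have $\sum_n2^{\xi n}2^{(1-n)\xi'}<\infty$, so $\limsup_n\mathcal E_n$ has Hausdorff dimension at most $\xi$.

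For $\beta$ outside this set, the right side of Equation 6 is at most $2\cdot2^{(1-\xi)n}$ for all large $n$. Sum over $2^n\le\log_2T$, and use Equation 5 and $\sum_tt^{\beta-2}<\infty$, to obtain the stated rate. The exponents for which convergence fails belong to the exceptional set of every $\xi$, so they form a set of dimension zero.

(e) Let $\bar w_j$ be the increasing limit of $\mathbb Ew_j(t)$. Equation 3 and Fatou's lemma give $\sum_j\bar w_j\le C$. The claim follows from Equation 5, because $\sum_{t:j(t)=j}1/t\le2/\beta$ and $\sum_tt^{\beta-2}\le2/(1-\beta)$. $\square$

Parts (c) and (d) use only Equations 3 and 5. They therefore also hold for the count-based rates listed above, with constants depending on $\mu$.

### 2.1 THE LIMITS OF THEOREM 2

The next result shows that the rate in (c) is exact, and that (d) cannot be stated with ordinary averages or with a countable exceptional set.

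**Theorem 3:** Let $|Y|=|A|=1$. Each of the following holds for some sequence of payoffs in $\{0,1\}$, whatever $\gamma$ and $Q_1$ may be.

(a) The integral in Theorem 2(c) is at least $c/\ln T$ for all large $T$.

(b) For every $\beta\in(0,1)$, $\ \limsup_T\frac1T\sum_{t\le T}b_t(\beta)^2>0$.

(c) Convergence in logarithmic mean fails on a dense $G_\delta$ set of exponents, and hence on an uncountable set.

**Proof:** See Appendix B. $\square$

No other algorithm has a better worst-case rate. Qiao & Valiant (2019) construct a distribution on $[0,1]^{2^k}$ under which every online algorithm that selects a future window and predicts its mean has expected squared error at least $1/(64k)$. With a single pair, $b(t,M)$ is exactly the error of the prediction $(1-\gamma)Q_t$. Taking $t$ uniform in $\{1,\dots,T\}$ gives a lower bound of order $1/\ln T$ for any online method of choosing tables and windows $M\le t$.

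### 2.2 THE ERGODIC CASE

The window condition of Singh *et al.* (1995) is the following.

**(E)** There is an MDP $(\bar P,\bar R)$ such that for each $\epsilon>0$ there is a length $M_\epsilon$ with this property: for each $t$, with probability at least $1-\epsilon$, the window $[t,t+M_\epsilon)$ contains every pair, and its transition frequencies and mean payoffs are within $\epsilon$ of $(\bar P,\bar R)$.

Under (E) the MDPs of long windows approach $(\bar P,\bar R)$ in probability, so our moving target becomes their fixed target, the solution $\bar Q$ of that MDP. No exponent then has to be excluded. We record this, with a standard proof, because the mode of convergence needs care.

**Proposition 1:** Assume (E), and let all pairs use deterministic non-increasing rates $\alpha_t\to0$ with $\sum\alpha_t=\infty$. Then $Q_t\to\bar Q$ in probability. If the event in (E) holds for all $t$ *simultaneously* with probability at least $1-\epsilon$, convergence holds with probability one. Under (E) as written, almost sure convergence can fail for each of the rates $t^{-\beta}$, $0<\beta<1$, even if the running frequencies converge surely.

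**Proof:** See Appendix C. $\square$

Thus the almost sure claim of Singh *et al.* does not hold if their condition is read one window at a time. The theorem of Kara & Yüksel (2023) concerns the endpoint $\beta=1$ and sequences with limiting frequencies, where it gives ordinary convergence. Theorem 2 gives an averaged form of convergence, but on all sequences.

## 3 SOFT STATE AGGREGATION UNDER ARBITRARY POLICIES

Consider an MDP with finite state set $S$, transition probabilities $P^a(s,s')$ and payoffs $R^a(s)\in[0,1]$. Fix clustering probabilities $P(x|s)$ for $x\in Y$, and put $P^a(s,y)=\sum_{s'}P^a(s,s')P(y|s')$. After the transition $(s_t,a_t,s_{t+1})$, the clusters $x_t$ and $y_t$ are drawn independently from $P(\cdot|s_t)$ and $P(\cdot|s_{t+1})$.

Singh *et al.* (1995) assume a stationary policy that induces an ergodic chain. Here the actions may follow any history-dependent rule. The learner uses the rates $t^{-\beta}$, where $\beta$ is drawn from a density on $(0,1)$ independently of the data. Let $M_t=\lceil t^\beta\rceil$, and let $d_t(s,a)$ be the frequency of $(s,a)$ in $[t,t+M_t)$.

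**Case 1: Q-learning**

**Corollary 1:** With probability one, for all $(x,a)$,
$$\sum_sd_t(s,a)P(x|s)\Big[R^a(s)+\gamma\sum_yP^a(s,y)\max_{a'}Q_t(y,a')-Q_t(x,a)\Big]\to0 \tag{7}$$
in logarithmic mean.

Suppose in addition that the MDP is communicating, that the conditional probabilities of all actions are bounded away from zero, and that each cluster has $P(x|s)>0$ for some $s$. Then, with probability one, for all large $t$ there is a unique table $\tilde Q_t$ that makes the left sides of Equation 7 vanish, and $\|Q_t-\tilde Q_t\|\to0$ in logarithmic mean.

**Proof:** A set of dimension zero has Lebesgue measure zero. By Theorem 2(d) and Fubini's theorem, $b_t(\beta)\to0$ in logarithmic mean with probability one.

Now fix $\beta$, and let $\mathcal G_\tau$ be the history up to and including $a_\tau$. The table $Q_t$ is $\mathcal G_t$-measurable, and the left side of Equation 7 is the average of $\mathbb E[h_\tau(Q_t)(x,a)\mid\mathcal G_\tau]$ over the window. By Azuma's inequality, it differs from the average of $h_\tau(Q_t)(x,a)$ by more than $M_t^{-1/4}$ with probability at most $2\exp(-\sqrt{M_t}/(8H^2))$. These probabilities are summable in $t$, which proves Equation 7.

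Under the additional assumptions, every stretch of $|S|$ steps contains a given $(s,a)$ with conditional probability at least some $p>0$. Azuma's inequality and the Borel–Cantelli lemma give $d_t(s,a)\ge p/(4|S|)$ for all large $t$. The contraction argument of Equation 2 then applies. $\square$

Equation 7 is the cluster-level Bellman equation of Singh *et al.*, with the occupation frequencies of the window in place of the steady-state distribution.

**Case 2: TD(0)**

**Corollary 2:** With probability one, the TD(0) iterates $V_t$ on the clusters satisfy, for all $x$,
$$\sum_{s,a}d_t(s,a)P(x|s)\Big[R^a(s)+\gamma\sum_yP^a(s,y)V_t(y)-V_t(x)\Big]\to0$$
in logarithmic mean.

**Proof:** Give all quadruples the same action label, so that Q-learning becomes TD(0), and repeat the proof of Equation 7. $\square$

## 4 ADAPTIVE STATE AGGREGATION

Theorem 2 does not depend on how the quadruples are produced. Its conclusions therefore hold when the clustering probabilities change at every step, without converging or slowing down. The statements about randomly chosen rates require only that the data do not depend on that choice.

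This requirement fails when the clustering or the policy is adapted from the learner's own table, as in the adaptive algorithm of Singh *et al.* (1995). Feedback of this kind is covered if several tables are maintained.

**Corollary 3:** Update $\lfloor\log_2T\rfloor+1$ tables on the same quadruples, table $j\ge0$ with rate $2^{-j}$. Let the actions, the clustering and the environment depend in any way on all the tables. For every $\epsilon>0$ and on every sample path, all but at most $cC/\epsilon$ of the tables satisfy $\frac1T\sum_{t\le T}(b_t^{(j)})^2\le\epsilon$.

**Proof:** Apply Theorem 2(a) to the sequence that is realized. $\square$

## 5 SUMMARY AND FUTURE WORK

Ergodicity ensures that the MDPs formed from long windows agree with one another. We have shown that it is not needed for Q-learning to solve those MDPs. On every sequence the Bellman error is square summable over dyadic learning rates, and this yields convergence in the mean at the best possible worst-case rate.

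We have not optimized the dependence of $C$ on $|Y|$, $|A|$ and $H$. Our results concern the Bellman equation of the aggregated data, and say nothing about the quality of the greedy policy in the underlying problem. It remains open which kinds of feedback from a single table preserve the conclusions of Theorem 2.

## A Proof of Theorem 1

For $j\ge0$ and $k\ge1$, put $m=2^j$, $W=2^k$ and $I=[t+m-Wm,\ t+m)$. The interval $I$ consists of $W$ consecutive *blocks* of length $m$, the last being $[t,t+m)$. Call $(j,k,t)$ *admissible* if $Wm\le t/2$. For a sequence $z_\tau\in[0,1]$ with mean $\nu$ on $I$, define

$$\sigma_{j,k}(z,t)=\min\Big\{1,\ \max_J\frac{|\sum_{\tau\in J}(z_\tau-\nu)|}{m(\nu+1/W)}\Big\},$$

where $J$ ranges over the initial segments of the blocks of $I$.

**Lemma 1:** For all $z$, $k$ and $T$, the sum of $\sigma_{j,k}(z,t)^2$ over all $j$ and all $t\le T$ with $(j,k,t)$ admissible is at most $cT2^kk^3$.

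**Proof:** Only $z_1,\dots,z_{2T}$ are involved. Extend these terms periodically, so that all quantities are defined for every $j$ and $t$. For an array $f$, write $|\!|\!|f|\!|\!|^2=\sum_{j\ge0}\sum_{t=1}^{2T}f_j(t)^2$. Put $\epsilon=1/W$ and, for $u,v\in[0,1]$,
$$\rho(u,v)=\frac{|u-v|}{u+v+2\epsilon}=\tanh\Big(\tfrac12\big|\ln(u+\epsilon)-\ln(v+\epsilon)\big|\Big).$$
This is a metric, because $\tanh$ is increasing and concave on $[0,\infty)$ and vanishes at zero. Moreover,
$$\ln\Big(\frac{u+v}2+\epsilon\Big)-\frac{\ln(u+\epsilon)+\ln(v+\epsilon)}2=-\tfrac12\ln\big(1-\rho(u,v)^2\big)\ge\tfrac12\rho(u,v)^2 .$$

Let $\bar z_l(t)$ be the mean of $z$ on $[t,t+2^l)$, and let $g_l(t)=\rho(\bar z_l(t),\bar z_l(t+2^l))$. Summing the last inequality over a period gives
$$\sum_tg_l(t)^2\le2\sum_t\big[\ln(\bar z_{l+1}(t)+\epsilon)-\ln(\bar z_l(t)+\epsilon)\big].$$
The right side telescopes in $l$, so $|\!|\!|g|\!|\!|^2\le4T\ln(1+W)\le8Tk$.

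Halving $I$ repeatedly produces $2^n$ intervals of depth $n$, for each $n\le j+k$. The blocks have depth $k$. Let $G_n$ be the largest $\rho$-distance between $\nu$ and the mean of an interval of depth $n$, with $G_n=0$ if $n>j+k$.

The mean of an interval lies between the means of its two halves. Its distance to either is therefore at most their distance to each other. So, for the depth-$n$ interval in a fixed position within $I$, the distance to $\nu$ is at most a sum of $n$ time shifts of $g_{j+k-1},\dots,g_{j+k-n}$. Each of these arrays has norm at most $\sqrt{8Tk}$. There are $2^n$ positions, so $|\!|\!|G_n|\!|\!|\le n\sqrt{8Tk2^n}$. Consequently
$$\Gamma=\sum_{n\ge k}2^{k-n}G_n\qquad\text{satisfies}\qquad|\!|\!|\Gamma|\!|\!|^2\le cT2^kk^3 .$$

It remains to show that $\sigma_{j,k}\le6\Gamma$. We may assume $\Gamma\le1/2$. The mean of a depth-$n$ interval is at least $\nu-2(\nu+\epsilon)G_n$. An initial or final segment $J$ of a block is a disjoint union of intervals of distinct depths $n\ge k$, with lengths $m2^{k-n}$. Hence
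$$\sum_{\tau\in J}(z_\tau-\nu)\ge-2m(\nu+\epsilon)\Gamma .$$
Since $G_k\le\Gamma\le1/2$, the mean of a block is at most $\nu+4(\nu+\epsilon)\Gamma$. An initial segment is a block with a final segment removed, so its sum of $z_\tau-\nu$ is at most $6m(\nu+\epsilon)\Gamma$. $\square$

We apply Lemma 1 to the sequences $z^{i,0}_\tau=r_\tau\chi_\tau(i)$ and $z^{i,y}_\tau=\chi_\tau(i,y)$. Let $f$ range over the $|Y|+1$ labels $0$ and $y\in Y$. Then
$$h_\tau(q)(i)=\sum_fz^{i,f}_\tau\varphi_{i,f}(q),\qquad\varphi_{i,0}=1,\qquad\varphi_{i,y}(q)=\gamma\max_{a'}q(y,a')-q(i).$$
Each $\varphi_{i,f}$ is 2-Lipschitz and is bounded by $H$ along the iterates.

Let $\delta_i$ be the frequency of $i$ in $I$, and let $\nu^{i,f}\le\delta_i$ be the mean of $z^{i,f}$ on $I$. The mean of the maps $h_\tau$ over $I$ is
$$\bar h(q)(i)=\delta_i\big[(Fq)(i)-q(i)\big],$$
where $F$ is the Bellman operator of the MDP of $I$, with $(Fq)(i)=0$ if $\delta_i=0$. The map $F$ is $\gamma$-Lipschitz.

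**Lemma 2:** Let the rates be $K$-regular at $(t,M)$, let $j=\lceil\log_2M\rceil$, and let $(j,k,t)$ be admissible. Put
$$\sigma=\max_i\sum_f\sigma_{j,k}(z^{i,f},t),\qquad\kappa=KWm/t,\qquad\lambda_i=\alpha_t(i)\delta_i ,$$
and suppose $\sigma<1$ and $\kappa\le1$. Then there are tables $X_\tau$, for $\tau\in I\cup\{t+m\}$, with $\|Q_\tau-X_\tau\|\le280K^2H(\sigma+\kappa)$ and
$$X_{\tau+1}(i)=X_\tau(i)+\lambda_i\big[(FQ_\tau)(i)-X_\tau(i)\big],\qquad\tau\in I. \tag{8}$$

**Proof:** Write $\bar\alpha_i=\alpha_t(i)$. Regularity gives $m\bar\alpha_i\le2K$, and $|\alpha_\tau(i)-\bar\alpha_i|\le\kappa\bar\alpha_i$ on $I$. In particular $\alpha_\tau(i)\le2\bar\alpha_i\le4K/m$, so the total variation of $Q$ over a block is at most $4KH$.

The update can be written as $Q_{\tau+1}(i)=Q_\tau(i)+\bar\alpha_i\bar h(Q_\tau)(i)+e_\tau(i)$, where
$$e_\tau(i)=\sum_f(z^{i,f}_\tau-\nu^{i,f})\,\alpha_\tau(i)\varphi_{i,f}(Q_\tau)+(\alpha_\tau(i)-\bar\alpha_i)\bar h(Q_\tau)(i).$$
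On a block, the sequence $\alpha_\tau(i)\varphi_{i,f}(Q_\tau)$ is bounded by $2\bar\alpha_iH$. Since the rates are monotone, its total variation there is at most $(2+16K)\bar\alpha_iH$. Also $|\bar h(Q_\tau)(i)|\le\delta_iH$. Because $\sigma<1$, the truncation at 1 in the definition of $\sigma_{j,k}$ is inactive. Summation by parts now gives, for every initial segment $J$ of a block,
$$\Big|\sum_{\tau\in J}e_\tau(i)\Big|\le20KH(\sigma+\kappa)\,m\bar\alpha_i\Big(\delta_i+\frac1W\Big)\le E_i:=20KH(\sigma+\kappa)\Big(m\lambda_i+\frac{2K}W\Big).$$

Let $u=0$ at the start of $I$, and let $u_{\tau+1}(i)=(1-\lambda_i)u_\tau(i)+e_\tau(i)$. Then $X=Q-u$ satisfies Equation 8. To bound $u$, split the sum
$$u_\tau(i)=\sum_{v\in I,\ v<\tau}(1-\lambda_i)^{\tau-1-v}e_v(i)$$
by blocks. The weights are non-decreasing in $v$, so by summation by parts each block contributes at most $2E_i$ times its largest weight. These largest weights add up to at most $W$. If $\lambda_i>0$, they also add up to at most $1+\sum_{l\ge0}e^{-lm\lambda_i}\le2+1/(m\lambda_i)$. Since $m\lambda_i\le2K$,
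$$|u_\tau(i)|\le40KH(\sigma+\kappa)(2m\lambda_i+1+2K)\le280K^2H(\sigma+\kappa).\qquad\square$$

Subtracting a filtered noise sequence is a standard device (Tsitsiklis, 1994; Jaakkola, Jordan & Singh, 1994). The next lemma makes it useful when some of the $\lambda_i$ are tiny or zero.

**Lemma 3:** Let $F$ be $\gamma$-Lipschitz and let $\lambda_i\in[0,1]$. Suppose that tables $Q_\tau,X_\tau$, $0\le\tau\le N$, satisfy $\|Q_\tau-X_\tau\|\le\eta$, and satisfy the recursion in Equation 8 for $\tau<N$. Let $\Lambda\ge2$ divide $N$, and suppose that $\theta=(2+4H\ln\Lambda)/\Lambda\le1$. Then
$$\operatorname{diam}\{Q_\tau:N-N/\Lambda\le\tau\le N\}\le\theta\operatorname{diam}\{Q_\tau:0\le\tau\le N\}+4H\eta .$$

**Proof:** Let $\Delta$ be the diameter on the right, and put $\Delta'=\Delta+2\eta$. The tables $X_\tau$ have diameter at most $\Delta'$, so the vectors $g_\tau=FQ_\tau-X_\tau$ have diameter at most $2\Delta'$. Furthermore, $\lambda_i\sum_{\tau<N}g_\tau(i)=X_N(i)-X_0(i)$. Comparing $g_\tau(i)$ with its mean gives
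$$|X_{\tau+1}(i)-X_\tau(i)|=\lambda_i|g_\tau(i)|\le\Delta'(1/N+2\lambda_i). \tag{9}$$

Fix $0\le\ell\le N/\Lambda$, and put
$$Z_\tau=X_{\tau+\ell}-X_\tau,\qquad\lambda_*=\frac{2H\ln\Lambda}N,\qquad\zeta=\Delta'\,\frac{1+4H\ln\Lambda}\Lambda .$$
We show by induction that, for $0\le\tau\le N-\ell$,
$$\|Z_\tau\|\le\Phi_\tau:=2\gamma H\eta+\zeta+\Delta'e^{-\lambda_*\tau/H}.$$
This holds at $\tau=0$. If $\lambda_i\le\lambda_*$, Equation 9 gives $|Z_{\tau+1}(i)|\le\zeta$. If $\lambda_i>\lambda_*$, the recursion gives
$$
\begin{aligned}
|Z_{\tau+1}(i)|&\le(1-\lambda_i)\Phi_\tau+\lambda_i\gamma(\Phi_\tau+2\eta)\\
&=2\gamma H\eta+(1-\lambda_i/H)\big(\zeta+\Delta'e^{-\lambda_*\tau/H}\big)\le\Phi_{\tau+1}.
\end{aligned}
$$

For $\tau\ge N-N/\Lambda\ge N/2$ we have $e^{-\lambda_*\tau/H}\le1/\Lambda$. Using $\gamma H+1=H$, we obtain
$$\|Q_{\tau+\ell}-Q_\tau\|\le\Phi_\tau+2\eta\le\theta\Delta'+2H\eta\le\theta\Delta+4H\eta.\qquad\square$$

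**Proof of Theorem 1:** We iterate Lemma 3 over scales, in the manner of Campanato's decay argument in regularity theory. Let $\Lambda=2^p\ge2$ be the least power of two for which $\theta\sqrt\Lambda\le1/2$. Then $\Lambda\le cH^2\ln^2(2H)$, and so $\Lambda p^3\le cH^3$.

Given $j$ and $t$, put $m=2^j$. Let $n_*$ be the number of integers $n\ge1$ with $\Lambda^nm\le t/2$, and define
$$\sigma^{(n)}=\max_i\sum_f\sigma_{j,pn}(z^{i,f},t),\qquad\Omega_j(t)=\sum_{n=1}^{n_*}\theta^{n-1}\sigma^{(n)} .$$
There are $|Y||A|$ pairs and $|Y|+1$ labels. By Lemma 1, the sum of $(\sigma^{(n)})^2$ over all $j$ and $t\le T$ with $n\le n_*$ is at most $c|Y|^3|A|\,T\Lambda^n(pn)^3$. We also have
$$\theta^{n-1}\Lambda^{n/2}\le2^{1-n}\sqrt\Lambda. \tag{10}$$
Minkowski's inequality therefore yields
$$\sum_j\sum_{t\le T}\Omega_j(t)^2\le c|Y|^3|A|\,\Lambda p^3\,T\le c|Y|^3|A|H^3\,T. \tag{11}$$

Now let the rates be $K$-regular at $(t,M)$, with $j=\lceil\log_2M\rceil$. We claim that
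$$b(t,M)^2\le c_1K^8H^4\big(\Omega_j(t)^2+\Lambda m/t\big) \tag{12}$$
for an absolute constant $c_1$. If $n_*=0$, then $\Lambda m/t>1/2$, and the claim follows from $b\le H$.

Otherwise, let $\Delta_n\le H$ be the diameter of $\{Q_\tau:t+m-\Lambda^nm\le\tau\le t+m\}$, and put $\kappa_n=K\Lambda^nm/t$. For $1\le n\le n_*$,
$$\Delta_{n-1}\le\theta\Delta_n+1120K^2H^2(\sigma^{(n)}+\kappa_n).$$
This follows from Lemmas 2 and 3, with $N=\Lambda^nm$, when $\sigma^{(n)}<1$ and $\kappa_n\le1$. In the other cases it holds because $\Delta_{n-1}\le H$.

The definition of $n_*$ gives $\theta^{n_*}\le\Lambda^{-n_*/2}\le\sqrt{2\Lambda m/t}$, and $\kappa_n\le K\sqrt{\Lambda^nm/t}$ for $n\le n_*$. Iterating the recursion and using Equation 10,
$$\Delta_0\le cK^3H^2\Big(\Omega_j(t)+\sqrt{\Lambda m/t}\Big).$$

To pass from $\Delta_0$ to the Bellman error, write, with all sums over $\tau\in[t,t+M)$,
$$
\begin{aligned}
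\alpha_t(i)\sum h_\tau(Q_t)(i)={}&Q_{t+M}(i)-Q_t(i)+\sum\big(\alpha_t(i)-\alpha_\tau(i)\big)h_\tau(Q_\tau)(i)\\
&+\alpha_t(i)\sum\big(h_\tau(Q_t)-h_\tau(Q_\tau)\big)(i).
\end{aligned}
$$
Dividing by $M\alpha_t(i)\ge1/K$ gives $b(t,M)\le(K+2)\Delta_0+KHm/t$. This proves Equation 12.

Set $w_j(t)=c_1H^4\Omega_j(t)^2$. Since $m<2M$, Equations 11 and 12 give Equations 3 and 4. Finally, for fixed $j$, each $\sigma^{(n)}$ is a fixed nonnegative function of the quadruples at fixed offsets from $t$, and $n_*$ is non-decreasing in $t$. Hence $\mathbb Ew_j(t)$ is non-decreasing when $\Psi$ is stationary. $\square$

## B Proof of Theorem 3

Given numbers $\beta_k\in[0,1)$, fill each interval $[2^k,2^{k+1})$ with alternating runs of $L=4\lceil2^{\beta_kk}\rceil$ zeros and $L$ ones, truncating the last run. We claim that if $|\beta-\beta_k|\le1/k$, then
$$\sum_{2^k\le t<2^{k+1}}b_t(\beta)^2\ge c\,2^k, \tag{13}$$
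provided that $32\le L\le2^{k-1}$. This proviso holds for large $k$, uniformly for $\beta$ in a compact subset of $(0,1)$.

On the interval in question, $M_t=\lceil t^\beta\rceil$ lies in $[L/16,L]$. Let $v$ be the first time of a complete run of ones, and let $n=\lfloor L/16\rfloor$. For $v-n\le t<v$ we have $b_t(\beta)=|g_t|$, where
$$g_t=1-\frac{v-t}{M_t}-(1-\gamma)Q_t .$$
The payoffs at these times are zero, so $Q_t$ does not increase. Since $M_t$ does not decrease, consecutive values of $g_t$ increase by at least $1/L$. Thus $\sum g_t^2\ge(n^3-n)/(12L^2)\ge cL$. There are at least $2^k/(4L)$ complete runs of ones, which proves Equation 13.

(a) Take $\beta_k=1/2$. For $2^{k+1}\le T<2^{k+2}$, integrate Equation 13 over $|\beta-1/2|\le1/k$.

(b) Let $\beta_k$ be the fractional part of $\sum_{l\le k}1/l$. Every $\beta\in(0,1)$ satisfies $|\beta-\beta_k|\le1/k$ infinitely often. Apply Equation 13 with $T=2^{k+1}$.

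(c) Let $q_1,q_2,\dots$ list each rational in $(0,1)$ infinitely often, and put $\beta_k=q_n$ for $2^n\le k<2^{n+1}$. The exponents with $|\beta-q_n|<2^{-n-1}$ for infinitely many $n$ form a dense $G_\delta$ subset of $(0,1)$. For such an exponent and such a large $n$, take $\log_2T=2^{n+1}$. Equation 13 gives $\sum_{t\le T}b_t(\beta)^2/t\ge c2^n$, which is a fixed multiple of $\ln T$. $\square$

## C Proof of Proposition 1

Fix $L>0$. For large $t$, choose $t'<t$ with $L\le\sum_{t'\le\tau<t}\alpha_\tau\le L+1$. Then $t'\to\infty$ as $t\to\infty$. Cut $[t',t)$ into blocks of length $M_\epsilon$ and a shorter remainder. Call a block *good* if the event in (E) holds on it. Let $Q'$ be the run of Q-learning that starts from $\bar Q$ at time $t'$.

We first compare $Q'$ with $\bar Q$. Put $U_\tau=\sum_{t'\le v<\tau}\alpha_vh_v(\bar Q)$. The map $q\mapsto q+\alpha_\tau h_\tau(q)$ is nonexpansive and $h_\tau$ is 2-Lipschitz, so
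$$\|Q'_{\tau+1}-U_{\tau+1}-\bar Q\|\le\|Q'_\tau-U_\tau-\bar Q\|+2\alpha_\tau\|U_\tau\|.$$
Hence $\|Q'_t-\bar Q\|\le(2L+3)\max_{t'\le\tau\le t}\|U_\tau\|$.

The mean of $h_\tau(\bar Q)$ has norm at most $(1+|Y|H)\epsilon$ on a good block, and at most $H$ on any block. Replacing each rate by the last rate of its block, and dropping an incomplete block, changes $U_\tau$ by at most $2HM_\epsilon\alpha_{t'}$. Therefore
$$\mathbb E\max_\tau\|U_\tau\|\le(L+1)(1+|Y|H+H)\epsilon+o(1).$$
Since $\epsilon$ is arbitrary, $Q'_t-\bar Q\to0$ in probability for each $L$.

Next we compare $Q$ with $Q'$. No update increases $\|Q-Q'\|$. A good block updates every pair, so it multiplies this norm by at most $1-\alpha/H$, where $\alpha$ is its last rate. The last rates of all the blocks add up to at least $(L-o(1))/M_\epsilon$. By Markov's inequality, good blocks carry at least half of this sum with probability at least $1-2\epsilon$. On that event,
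$$\|Q_t-Q'_t\|\le H\exp\Big(-\frac{L-o(1)}{2HM_\epsilon}\Big).$$
Taking $\epsilon$ small and then $L$ large proves convergence in probability.

Under the simultaneous form of (E), apply the Borel–Cantelli lemma with $\epsilon=2^{-n}$. Almost every sample path, regarded as a deterministic sequence, then satisfies (E). The first claim gives convergence on each such path.

For the last claim we use the familiar fact that short moving averages can diverge while long-run averages converge (cf. Akcoglu & del Junco, 1975). Take a single pair. Let all payoffs be zero except, for each large $k$, one run of $\lceil2^{\beta k}\rceil$ ones placed uniformly at random inside $[2^k,2^{k+1})$.

The running mean tends to zero surely. Also $\Pr(r_t=1)\to0$, so $\sup_t\mathbb ER_{t,M}\to0$ as $M\to\infty$. Markov's inequality gives (E), with $\bar Q=0$. However, each step in a run of ones multiplies $H-Q_t$ by $1-\alpha_t/H$, and the rates in a run add up to at least $1/2$. After every run, therefore, $Q_t\ge H(1-e^{-1/(2H)})>1/3$. $\square$

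## References

M. A. Akcoglu & A. del Junco. (1975) Convergence of averages of point transformations. *Proceedings of the American Mathematical Society*, 49:265–266.

S. Chandak, P. Shah, V. S. Borkar, & P. Dodhia. (2022) Reinforcement learning in non-Markovian environments. arXiv:2211.01595.

A. Drucker. (2013) High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3). arXiv:1101.4446.

U. Feige, T. Koren, & M. Tennenholtz. (2017) Chasing ghosts: Competing with stateful policies. *SIAM Journal on Computing*, 46(1):190–223.

T. Jaakkola, M. I. Jordan, & S. P. Singh. (1994) On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation*, 6(6):1185–1201.

P. W. Jones. (1990) Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102:1–15.

A. D. Kara. (2026) Reinforcement learning with function approximation for non-Markov processes. arXiv:2601.00151.

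A. D. Kara & S. Yüksel. (2023) Q-learning for stochastic control under general information structures and non-Markovian environments. arXiv:2311.00123.

M. Qiao & G. Valiant. (2019) A theory of selective prediction. In *Conference on Learning Theory*, pages 2580–2594. arXiv:1902.04256.

S. P. Singh, T. Jaakkola, & M. I. Jordan. (1995) Reinforcement learning with soft state aggregation. In *Advances in Neural Information Processing Systems 7*, pages 361–368.

J. N. Tsitsiklis. (1994) Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16(3):185–202.

N. Walton. (2020) An adiabatic theorem for policy tracking with TD-learning. arXiv:2010.12848.

C. J. C. H. Watkins & P. Dayan. (1992) Q-learning. *Machine Learning*, 8(3/4):279–292.
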